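# The price of covariance adaptation from per-arm statistics in semi-bandits, with application to sparse outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance-adapting algorithms for stochastic semi-bandits track products of outcomes of different arms. We ask whether statistics computed from one arm at a time could do the same job, and we count the bits of such statistics that a policy reads. With $\beta\log T$ bits per arm, the regret can be forced to exceed the covariance-dependent rate by a factor of order $\min\{m,1+1/\beta\}$, where $m$ is the size of the actions. For binary outcomes, we give an algorithm whose leading term loses no more than this factor on any action set. With $o(\log T)$ bits, we determine the optimal regret constant exactly, for every action set. It is at least the constant of the worst coupling, even when the outcomes are in fact independent. As a consequence, policies built on marginals must know the sparsity level in order to benefit fully from sparse outcomes.

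## 1. Introduction

An algorithm that adapts to unknown structure has to measure that structure. Lower bounds on the regret do not usually say what must be measured, or how much of it. We answer both questions for adaptation to the covariance in *stochastic combinatorial semi-bandits*.

In a multi-armed bandit, the agent observes one arm per round, so only the marginal laws matter. In a semi-bandit, it plays a set of at most $m$ out of $n$ arms, observes their outcomes and receives their sum. Dependence between the arms can then change the regret by a factor $m$. Degenne and Perchet (2016) exploited a known bound on this dependence. Perrault, Perchet and Valko (2020) removed the need for that bound. When the minimal gap $\Delta$ is small, their algorithm ESCB-C has asymptotic regret of order

$$\log^2(m+1)\,\frac{V\log T}{\Delta},\qquad V=\sum_{i\in[n]}\sigma_i^2,\qquad \sigma_i^2=\max_{A\in\mathcal A,\ i\in A}\ \sum_{j\in A}0\vee\Sigma_{ij},\tag{1}$$

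where $\Sigma$ is the unknown covariance matrix and $\mathcal A$ is the action set.

**Results and limitations of Perrault et al. (2020).** Their work leaves three points open.

- (i) ESCB-C pairs up, round by round, the outcomes of every two arms. If the arms are links of a network, each keeping its own log, this requires pooling the logs. It is not known how much pooling is necessary.
- (ii) They argue that algorithms built on marginals pay for the worst correlation, and that CUCB-V and CUCB-KL miss the optimal rate for sparse outcomes (their Remark 2). No lower bound is given for either claim.
- (iii) Their second algorithm nearly attains the optimal rate for $s$-sparse outcomes from per-arm statistics alone, but it must know $s$. One would like to keep the first feature and drop the second.

**Contributions.** We let the agent read arbitrary, adaptively chosen statistics of single arms.

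- For (i), with $\beta\log T$ bits per arm and small gaps, the best possible guarantee in terms of $V$ is
$$\Theta\Big(\min\Big\{m,\ 1+\frac1\beta\Big\}\,\frac{V\log T}{\Delta}\Big)$$
(Theorems 1 and 4). In contrast, $o(\log T)$ bits suffice for the rate $V\log T/\Delta$ if the $\sigma_i^2$ are known, or if statistics of pairs can be read (Proposition 1).
- For (ii), we find the exact optimal constant with $o(\log T)$ bits, on every action set (Theorem 2). On disjoint actions, the same lower bound holds for index policies that consult their marginals at every round (Theorem 3).
- For (iii), the knowledge of $s$ cannot be dropped within either class of policies (Corollary 2).

**Prior work on stochastic semi-bandits.** Kveton et al. (2015) obtained the rate $nm\log T/\Delta$ under arbitrary dependence. Combes et al. (2015) improved it under independence with ESCB. The covariance-adaptive algorithms of Zhou et al. (2024) and Kim et al. (2025) estimate $\Sigma$, as ESCB-C does. Zhou et al. also give a variance-only algorithm, whose bound has $m\Sigma_{ii}$ in place of $\sigma_i^2$. The known lower bounds of order $nm\log T/\Delta$ use strongly correlated outcomes. Ours hold on independent outcomes.

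**Inference from few bits.** Bandits with limited communication have been studied by Wang et al. (2020) and Hanna et al. (2022), and limits of local indices by Gore and Kalyanakrishnan (2026). These works do not concern the coupling of the arms.

The closest ideas come from distributed testing. Han (1987) and Shalaby and Papamarcou (1992) showed that the zero-rate error exponent is a divergence minimized over couplings, and Theorem 2 is a regret counterpart of their result. Our proofs use the reverse hypercontractive inequality of Mossel et al. (2013). Reverse hypercontractivity was used for converses by Liu et al. (2020) and for correlation testing by Sahasranand and Tyagi (2021). See also Dagan and Shamir (2018) and Hadar et al. (2019) on the communication cost of detecting and estimating correlations.

## 2. Some technical background

The outcome vectors $\mathbf X_t\in\{0,1\}^n$ are i.i.d. with law $P$, mean $\boldsymbol\mu$ and covariance $\Sigma$. There are at least two actions, every arm lies in some action, and $m=\max_{A\in\mathcal A}|A|$. We write $\mu(A)=\sum_{i\in A}\mu_i$ and $\Delta_A=\max_{A'\in\mathcal A}\mu(A')-\mu(A)$. If $N_A$ is the number of rounds $t\le T$ with $A_t=A$, the regret is $R_T=\sum_A\Delta_A\mathbb E[N_A]$.

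The *record* of an arm is the list of the rounds at which it has been played, with its outcomes. Between rounds, the agent may make finitely many *queries*. A query names one arm and any $\{0,1\}$-valued function, and returns the value of that function on the record of the arm. Queries and actions may depend on $T$, on a random seed and on all earlier answers. The agent has no other access to the outcomes.

We denote by $B_T$ the expected number of queries. Every semi-bandit policy fits this model with $B_T\le mT$. Reading the total of $N$ outcomes of one arm costs $O(\log N)$ bits.

A policy is *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ and every law on $\{0,1\}^n$. Binary laws satisfy the assumptions of Perrault et al., so our lower bounds apply to every policy that is consistent on their larger family.

Regret constants are stated for laws with $\boldsymbol\mu\in(0,1)^n$ and a unique optimal action $A^*$, and $\Delta=\min_{A\ne A^*}\Delta_A$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on the instance, while $c$ denotes a universal constant. Since $\mathrm{kl}(p,q)=\int_p^q\frac{x-p}{x(1-x)}dx$, we have

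$$\mathrm{kl}(p,q)\le\frac{(q-p)^2}{2p(1-p)}\qquad\text{for }p\le q\le1-p.\tag{2}$$

A *disjoint instance* with parameters $(p,\Delta)$ has $n/m\ge2$ disjoint actions $S_1,\dots,S_{n/m}$ of size $m$. The arms of $S_1$ have mean $p+\Delta/m$ and the others have mean $p$. The coupling is arbitrary unless specified.

## 3. Lower bounds

Our main lower bound restricts the number of bits only on the instance at hand. The policy may read everything on other instances.

**Theorem 1.** *Consider the disjoint instance with independent outcomes, $p\le1/4$ and $\Delta<1/4$. Let $\beta\ge0$. If a consistent policy satisfies $\limsup_T B_T/(n\log T)\le\beta$ on this instance, then*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ \ge\ \frac{(n-m)\,p(1-p)}{20\,\Delta}\ \min\Big\{m,\ 1+\frac1\beta\Big\}.$$

The proof is in Appendix B. It hides a weak common cause among the arms. Take $I\subset[n]$, a law $Q$ on $\{0,1\}^I$ with means $q_i$, and parameters $\varepsilon\in(0,1]$ and $\eta\in(0,1)$. Define a law $Q^{\varepsilon,\eta}$ on $\{0,1\}^n$ as follows.

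- With probability $\varepsilon$, the round is *active*. A vector $\mathbf Z\sim Q$ is drawn, and each arm $i\in I$ independently copies $Z_i$ with probability $\eta$.
- Every outcome that is not copied is an independent $\mathrm{Bernoulli}(\mu_i)$ variable.

Arm $i\in I$ then has mean $\mu_i+\varepsilon\eta(q_i-\mu_i)$. For $A\subset I$, let $Q_A$ be the marginal of $Q$ on $A$, and put

$$D_A(Q)=\min\big\{\mathrm{KL}(H\Vert Q_A):\ H\text{ is a law on }\{0,1\}^A\text{ with means }(\mu_i)_{i\in A}\big\}.$$

This is a convex function of $Q$, and $D_\emptyset=0$. We use the same symbol for a law and for that of an i.i.d. sample from it. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix sets $A_1,\dots,A_T$. For each arm $i$, let $F_i$ be a nonempty event determined by $(X_{i,t})_{t:\,i\in A_t}$. Then*

$$\log Q^{\varepsilon,\eta}\Big(\bigcap_iF_i\Big)\ \ge\ \sum_{i\in[n]}\log P(F_i)+\frac{\varepsilon\eta}{1-\eta}\sum_{i\in I}\log P(F_i)-\varepsilon\sum_{t=1}^TD_{A_t\cap I}(Q).$$

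For independent outcomes and $\eta=1/2$, the lemma implies that one bit gives at most $\varepsilon$ nats of evidence against the common cause. With $\beta m\log T$ bits per action, a cause with $\varepsilon$ of order $1/(\beta m)$ cannot be excluded at level $1/T$. Such a cause multiplies the variance of the reward by about $1/\beta$, and the agent has to explore as if it were present.

We next consider policies that read $o(\log T)$ bits, on an arbitrary action set. Let $\mathrm{Alt}$ be the set of laws on $\{0,1\}^n$ that have means $\mu_i$ on $A^*$ and make $A^*$ suboptimal. With the convention $0\cdot\infty=0$, define

$$C(\boldsymbol\mu)=\inf\Big\{\sum_{A\ne A^*}x_A\Delta_A:\ \mathbf x\ge0,\ \ \sum_{A\ne A^*}x_AD_A(Q)\ge1\ \text{ for all }Q\in\mathrm{Alt}\Big\}.\tag{3}$$

**Theorem 2.** *Fix any action set. If a consistent policy has $B_T=o(\log T)$ under $P$, then $\liminf_T R_T/\log T\ge C(\boldsymbol\mu)$ under $P$. Conversely, a single consistent policy has $B_T=o(\log T)$ and $\lim_T R_T/\log T=C(\boldsymbol\mu)$ under every $P$.*

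The proof is in Appendices C and E. For every law $\tilde P$ with mean $\boldsymbol\mu$, we have $D_A(Q)\le\mathrm{KL}(\tilde P_A\Vert Q_A)$. Hence $C(\boldsymbol\mu)$ is at least the constant of Graves and Lai (1997) for *every* coupling of the marginals, whatever the true coupling is.

On a disjoint instance,

$$C(\boldsymbol\mu)=\frac{(n/m-1)\,\Delta}{\mathrm{kl}(p,\ p+\Delta/m)}.\tag{4}$$

Indeed, an alternative that favors $S_k$ gives some arm of $S_k$ a mean $q>p+\Delta/m$, so $D_{S_k}\ge\mathrm{kl}(p,q)$ by data processing. Equality holds when all arms of $S_k$ equal one $\mathrm{Bernoulli}(q)$ variable, and the other terms of (3) vanish if the other means are unchanged.

Usual algorithms consult their per-arm totals at every round. An agent that remembered all past totals could recover every outcome, so some restriction is needed. On disjoint actions, we call *marginal index policy* an anytime policy that plays each action once and then maximizes an index $U_A(t,N,\mathbf y)$. Here $N$ is the number of earlier plays of $A$, and $\mathbf y=(y_i)_{i\in A}$ lists the totals of its arms. We require that:

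- (a) $U_A$ is nondecreasing in $t$;
- (b) the bonus $U_A-\sum_iy_i/N$ is nonnegative, and tends to $0$ as $t\to\infty$, uniformly over $N\ge t/2$ and $\mathbf y$.

The index need not be additive over the arms. On binary outcomes, this class contains CUCB, CUCB-V, CUCB-KL, ESCB and the second algorithm of Perrault et al. The following result is proved in Appendix D.

**Theorem 3.** *On every disjoint instance, every consistent marginal index policy satisfies $\liminf_T R_T/\log T\ge C(\boldsymbol\mu)$.*

## 4. Main algorithm and the guarantees

Our algorithm guesses the best action and then certifies the guess, in the manner of Karnin (2016) and Dong and Ma (2023). Estimating $\Sigma$ costs few bits. The expensive part is to certify, at level $1/T$, that the variance of a reward is not larger than it appears. We do this with batch means, compressed by random subsampling and rounding as in Suresh et al. (2017).

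Exploration follows a design of Kiefer–Wolfowitz type, constructed in Appendix F.

**Lemma 2.** *Let $\hat A\in\mathcal A$, let $\hat\Delta_A\in(0,m]$ for $A\neq\hat A$, and let $w_i>0$ for $i\notin\hat A$. There is a finite list of actions other than $\hat A$, called a block, which contains each arm $i\notin\hat A$ some number $\ell_i\ge1$ of times and satisfies*

$$\sum_{i\in A\setminus\hat A}\frac{w_i}{\ell_i}\le\hat\Delta_A\quad\text{for all }A\ne\hat A,\qquad\sum_{A\text{ in the block}}\hat\Delta_A\le\sum_{i\notin\hat A}w_i+nm.$$

**Algorithm 1.** The parameter is $\rho\in[1,m]$. Set $L=\log T$, $\zeta=L^{-1/8}$, $K=\lceil5000L\rceil$ and $c_0=10^5$.

1. **Guess.** Play each action $\lceil\sqrt L\rceil$ times and read all outcomes. From the empirical first and second moments, compute plug-in estimates $\hat\mu_i$, $\hat\Sigma_{ii}$ and $\hat\sigma_i^2$. Compute the best action $\hat A$ for $\hat{\boldsymbol\mu}$, the gaps $\hat\Delta_A$, and $\hat\Delta=\min_{A\ne\hat A}\hat\Delta_A$.

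2. **Certify.**
   - Reject if $\hat\Delta<6m\zeta$. Otherwise take the block of Lemma 2 for
   $$w_i=c_0\Big(\frac{\hat\sigma_i^2+\rho\hat\Sigma_{ii}}{\hat\Delta}+m\Big),$$
   and reject if its length exceeds $1/\zeta$.
   - Play the block $2K$ times, then play $\hat A$ for $\lceil L^2\rceil$ rounds.
   - *Mean test.* Read the average $\bar\mu_i$ of each arm, over the blocks if $i\notin\hat A$ and over the last $\lceil L^2\rceil$ rounds otherwise. Reject if $|\bar\mu_i-\hat\mu_i|>\zeta$ for some $i$.
   - *Fluctuation test.* For $i\notin\hat A$ and $k\le K$, let $Y_{i,k}$ be the average of arm $i$ in block $2k-1$ minus its average in block $2k$. Let $\tilde Y_{i,k}$ be its unbiased random rounding to a neighboring multiple of $h_i=(\hat\Sigma_{ii}/\ell_i+1/\ell_i^2)^{1/2}$. Draw $\xi_{i,k}\sim\mathrm{Bernoulli}(1/\rho)$. If $\xi_{i,k}=1$, read the integer $\tilde Y_{i,k}/h_i$ as a sign and a unary number. Put
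   $$W_{A,k}=\rho\sum_{i\in A\setminus\hat A}\xi_{i,k}\tilde Y_{i,k}.$$
   Reject if, for some $A\ne\hat A$, more than $K/25$ indices $k$ have $|W_{A,k}|\ge\hat\Delta_A/8$.

3. **Commit.** If there was no rejection, play $\hat A$ until the end. Otherwise play each action $\lceil L^2\rceil$ times, read the totals of the arms over these rounds, and play the empirically best action until the end.

All roundings and all $\xi_{i,k}$ use independent parts of the seed. The next two results are proved in Appendix F.

**Theorem 4.** *For every action set, Algorithm 1 is consistent, and under every $P$,*

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le c\Big(\frac{V+\rho\operatorname{tr}\Sigma}{\Delta}+nm\Big),\qquad\limsup_{T\to\infty}\frac{B_T}{n\log T}\le\frac c\rho.$$

Since $\operatorname{tr}\Sigma\le V$, the leading term is at most $2c\rho V/\Delta$.

**Proposition 1.** *The regret bound of Theorem 4 can be attained with $B_T=o(\log T)$ in each of the following cases.*

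1. *The parameter is $\rho=m$.*
2. *The agent knows bounds $\gamma_i\ge\sigma_i^2$. Then $\sum_i\gamma_i$ replaces $V$, and consistency holds on the laws that obey these bounds.*
3. *A query may depend on the records of two arms.*

Thus the price in Theorem 1 appears only when the covariance is unknown and the statistics are computed arm by arm. In that case the two theorems match.

**Corollary 1.** *On the instance of Theorem 1 with $\Delta<p/m$, the best regret constant among consistent policies with $\limsup_T B_T/(n\log T)\le\beta$ is within universal factors of*

$$\frac V\Delta\,\min\Big\{m,\ 1+\frac1\beta\Big\}.$$

*Proof.* Here $V=\operatorname{tr}\Sigma\in[3np/4,\,2np]$ and $nm\le np/\Delta$. Theorem 1 gives the lower bound. For the upper bound, use Theorem 4 with $\rho=1\vee(c/\beta)$ if this is at most $m$, and case 1 of Proposition 1 otherwise. ∎

## 5. Application to sparse outcomes

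Suppose that $\|\mathbf X\|_0\le s$, where $1\le s\le m\le n/2$ are integers. For small gaps, Perrault et al. obtain a regret constant of order $\log^2(m+1)\,s^2/\Delta$ from per-arm statistics when $s$ is known. Consider the means of the disjoint instance with $p=s/(2n)$ and $\Delta\le1/2$. They sum to at most $s$, so some $s$-sparse binary law has these means.

**Corollary 2.** *Under every law with these means, a consistent policy that has $B_T=o(\log T)$, or is a marginal index policy, satisfies*

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{3sm}{8\Delta}.$$

*Proof.* By (2) and (4), $C(\boldsymbol\mu)\ge2(n-m)mp(1-p)/\Delta$. We have $n-m\ge n/2$ and $p\le1/4$. Apply Theorems 2 and 3. ∎

CUCB-V and CUCB-KL are consistent under every coupling, so the corollary proves the claim made about them in Remark 2 of Perrault et al. It also shows that a marginal index policy with a smaller constant on this instance is inconsistent on some other binary law. In particular, no retuning of their second algorithm within this class can remove its dependence on $s$ and keep its rate when $s$ is much smaller than $m/\log^2m$.

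Additional bits can replace the knowledge of $s$. Sparsity gives $\sigma_i^2\le\sum_j\mathbb E[X_iX_j]\le s\mu_i$, so $V\le s^2$ and $\operatorname{tr}\Sigma\le s$. Without knowing $s$, Algorithm 1 therefore has regret constant at most $c\,(s(s+\rho)/\Delta+nm)$.

## 6. Discussion

The cross-products kept by ESCB-C cannot be replaced by a few marginal summaries. They can be replaced by order $\log T$ bits per arm, and reading fewer bits increases the worst-case regret proportionally, until the whole factor $m$ is lost.

Our results are asymptotic in $T$. The algorithms are stated for binary outcomes, know the horizon, enumerate the actions and have large constants. Their role is to show that the lower bounds are tight. Two questions remain open: the exact constant of a given instance when $\beta>0$, and the extension of Theorem 3 to overlapping actions.

## Appendix A. Proof of Lemma 1

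Define $r\in(0,1)$ by

$$\frac1r=1-\varepsilon+\frac{\varepsilon}{1-\eta}=1+\frac{\varepsilon\eta}{1-\eta}.$$

**Step 1: one outcome.** Let $\nu=\mathrm{Bernoulli}(\mu_i)$, and take norms with respect to $\nu$. Let $Z$ equal a symbol $\bot$ with probability $1-\varepsilon$, and have law $\nu$ otherwise. If $Z\ne\bot$, let $X$ copy $Z$ with probability $\eta$. In all other cases, draw $X$ afresh from $\nu$. We claim that for every $f>0$,

$$\mathbb E\log\mathbb E[f(X)\mid Z]\ge\log\|f\|_r.\tag{5}$$

For $x>0$, put $g=\eta x+1-\eta$ and

$$\psi(x)=\log g-\frac{x^{1-\eta}-1}{1-\eta}+(1-\eta)(x-1),\qquad\psi'(x)=\frac\eta g+1-\eta-x^{-\eta}.$$

If $x\ge1$, the AM–GM inequality gives $\eta/g+1-\eta\ge g^{-\eta}\ge x^{-\eta}$, so $\psi'\ge0$. If $x\le1$, it gives $1/g\le x^{-\eta}$, and also $1\le x^{-\eta}$, so $\psi'\le0$. Hence $\psi\ge\psi(1)=0$.

By homogeneity, assume $\|f\|_1=1$. Integrating $\psi(f)\ge0$ and using $u-1\ge\log u$ gives

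$$\int\log(\eta f+1-\eta)\,d\nu\ge\log\|f\|_{1-\eta},$$

which is a case of the inequality of Mossel et al. The left side of (5) is $\varepsilon$ times this integral. Hölder's inequality $\|f\|_r\le\|f\|_1^{1-\varepsilon}\|f\|_{1-\eta}^{\varepsilon}$ then proves (5).

**Step 2: one arm.** We extend (5) to any number of independent copies of $(Z,X)$, by induction. Write the copies as $(Z_1,\mathbf Z')$ and $(X_1,\mathbf X')$, and let $G_x=\mathbb E[f(x,\mathbf X')\mid\mathbf Z']$. Apply successively Step 1 given $\mathbf Z'$, Jensen's inequality for the convex log-sum-exp function, and the induction hypothesis:

$$\mathbb E\log\mathbb E[f(\mathbf X)\mid\mathbf Z]\ge\frac1r\,\mathbb E\log\sum_x\nu(x)G_x^r\ge\frac1r\log\sum_x\nu(x)e^{r\mathbb E\log G_x}\ge\log\|f\|_r.$$

Letting $f$ decrease to the indicator of $F_i$, we get

$$\mathbb E\log\mathbb P(F_i\mid\mathbf Z)\ge\tfrac1r\log P(F_i).\tag{6}$$

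**Step 3: all arms.** Let $\Lambda$ be the law of the array $\mathbf Z=(Z_{i,t})_{t\le T,\,i\in A_t\cap I}$ under $Q^{\varepsilon,\eta}$, with entries $\bot$ in inactive rounds. Define $\Lambda'$ in the same way, except that an active round $t$ uses the minimizer in $D_{A_t\cap I}(Q)$. Then

$$\mathrm{KL}(\Lambda'\Vert\Lambda)=\varepsilon\sum_tD_{A_t\cap I}(Q),$$

and we may assume that this is finite. Given $\mathbf Z$, the events $F_i$ are independent, and the probability of $F_i$ depends only on row $i$. A change of measure and Jensen's inequality give

$$\log\mathbb E_\Lambda\prod_{i\in I}\mathbb P(F_i\mid\mathbf Z)\ge\sum_{i\in I}\mathbb E_{\Lambda'}\log\mathbb P(F_i\mid\mathbf Z)-\mathrm{KL}(\Lambda'\Vert\Lambda).$$

Under $\Lambda'$, each row is distributed as in Step 2, so (6) applies to each term. Each arm $i\notin I$ contributes an independent factor $P(F_i)$. ∎

## Appendix B. Proof of Theorem 1

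**Step 1: transcripts.** This step holds for every action set and every $P$. Fix the seed. The sequence of answers, or *transcript*, determines all queries and actions. The event that a given transcript occurs is $F=\bigcap_iF_i$, where $F_i$ says that the queries addressed to arm $i$ receive the listed answers. These events satisfy the hypothesis of Lemma 1.

From now on, $F$ and $F_i$ refer to the realized transcript. The possible transcripts form a prefix-free set, so their entropy is at most their expected length:

$$\mathbb E_P\log\frac1{P(F)}\le B_T.\tag{7}$$

Let $Q'$ be a law under which $A^*$ is suboptimal. By consistency, the event $\{N_{A^*}\ge T/2\}$ has probability $1-o(1)$ under $P$, and at most $T^{-1+o(1)}$ under $Q'$. It is determined by the seed and the transcript, so data processing gives

$$\mathbb E_P\log\frac{P(F)}{Q'(F)}\ge(1-o(1))\log T.\tag{8}$$

**Step 2: if $\beta\le1/4$.** Take $\eta=1/2$ and $\varepsilon=\min\{1,1/(4\beta m)\}$, so that $\varepsilon m\ge1$. Since $p\le1/4$ and $\Delta<1/4$, we can choose $q$ with

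$$p+\frac{2\Delta}{\varepsilon m}<q\le\frac34.$$

Fix $k\ge2$ and let $I=S_k$. Let $Q$ make all arms of $I$ equal to one $\mathrm{Bernoulli}(q)$ variable, so that $D_{S_k}(Q)=\mathrm{kl}(p,q)$. Under $Q'=Q^{\varepsilon,1/2}$, these arms have mean $p+\varepsilon(q-p)/2>p+\Delta/m$. Hence $S_1$ is suboptimal.

By independence, $P(F)=\prod_iP(F_i)$. Lemma 1 and (8) therefore give

$$(1-o(1))\log T\le\varepsilon\sum_{i\in S_k}\mathbb E_P\log\frac1{P(F_i)}+\varepsilon\,\mathrm{kl}(p,q)\,\mathbb E_P[N_{S_k}].$$

Sum over $k\ge2$ and use (7):

$$(1-o(1))\Big(\frac nm-1\Big)\log T\le\varepsilon B_T+\varepsilon\,\mathrm{kl}(p,q)\,\frac{R_T}{\Delta}.$$

We have $\varepsilon\beta n\le n/(4m)\le\frac12(n/m-1)$. Let $T\to\infty$, then let $q$ decrease to $p+2\Delta/(\varepsilon m)$ and use (2). This yields

$$\liminf_T\frac{R_T}{\log T}\ge\frac{(n-m)p(1-p)}{4\Delta}\,\varepsilon m.$$

Finally, $\varepsilon m=\min\{m,1/(4\beta)\}\ge\frac15\min\{m,1+1/\beta\}$.

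**Step 3: if $\beta>1/4$.** Let $Q'$ keep the arms independent and raise the means in $S_k$ to $q>p+\Delta/m$. By data processing and the chain rule, the left side of (8) is at most $m\,\mathrm{kl}(p,q)\,\mathbb E_P[N_{S_k}]$. Sum over $k$, let $q$ decrease to $p+\Delta/m$ and use (2). We obtain the lower bound $2(n-m)p(1-p)/\Delta$. This suffices because $1+1/\beta<5$. ∎

## Appendix C. Proof of the lower bound in Theorem 2

We may assume that the lower limit is finite. Choose a sequence of horizons that attains it and along which $\mathbb E_P[N_A]/\log T\to x_A$ for all $A\ne A^*$. It suffices to show that $\mathbf x$ is feasible in (3).

First let $Q\in\mathrm{Alt}$ have full support. Then every $D_A(Q)$ is finite, and $D_{A^*}(Q)=0$. Take $I=[n]$, $\varepsilon=1$, and $\eta$ so close to $1$ that $A^*$ is suboptimal under $Q'=Q^{1,\eta}$. Since $P(F)\le P(F_i)\le1$, Lemma 1 gives

$$\log\frac{P(F)}{Q'(F)}\le\frac n{1-\eta}\log\frac1{P(F)}+\sum_{A\ne A^*}N_AD_A(Q).$$

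Take expectations and use (7), (8) and $B_T=o(\log T)$. We get $\sum_{A\ne A^*}x_AD_A(Q)\ge1$.

For a general $Q\in\mathrm{Alt}$, mix in a small weight of the product law with mean $\boldsymbol\mu$. The mixture lies in $\mathrm{Alt}$ and has full support. By convexity, mixing does not increase any $D_A$. The constraint therefore holds for $Q$ too. ∎

## Appendix D. Proof of Theorem 3

Fix $k\ge2$, $\gamma\in(0,1)$ and numbers $p+\Delta/m<p_1<p_2<p_3<p_4<1$. Put

$$M=\Big\lfloor\frac{(1-\gamma)\log T}{\mathrm{kl}(p,p_4)}\Big\rfloor.$$

We show that $P(N_{S_k}\le M)\to0$. The theorem then follows from (4), by summing over $k$ and letting $\gamma\downarrow0$ and $p_4\downarrow p+\Delta/m$.

Since the actions are disjoint, we may draw in advance an independent sequence of outcome vectors for each action. Let $\mathbf y_j$ be the vector of totals of the first $j$ draws of $S_k$. Suppose that $P(N_{S_k}\le M)$ stays bounded away from zero along a sequence of horizons.

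**Step 1: a state with a low index.** By consistency, with probability tending to one, $S_1$ is played at least $3T/4$ times. By (b) and the strong law of large numbers, with probability tending to one its index at its last play is at most $mp_1$. The index of $S_k$ at that round is no larger. By (a), with probability bounded away from zero,

$$U_{S_k}(\lfloor T/2\rfloor,j,\mathbf y_j)\le mp_1\quad\text{for some }1\le j\le M.$$

The pair $(j,\mathbf y_j)$ has at most $(M+1)^{m+1}=T^{o(1)}$ possible values. So there is a deterministic pair $(j,\mathbf y)$, with $j\le M$, such that

$$U_{S_k}(\lfloor T/2\rfloor,j,\mathbf y)\le mp_1\qquad\text{and}\qquad P(\mathbf y_j=\mathbf y)\ge T^{-o(1)}.$$

**Step 2: an alternative that reaches this state.** Let $Q$ make all arms of $I=S_k$ equal to one $\mathrm{Bernoulli}(p_4)$ variable, and let $\eta=(p_3-p)/(p_4-p)$. Let $Q'$ be $Q^{1,\eta}$ with the means of the arms of $S_1$ changed to $p_2$. This law does not depend on $T$. Its unique optimal action is $S_k$, whose arms have mean $p_3$.

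The event $\{\mathbf y_j=\mathbf y\}$ is an intersection of $m$ single-arm events, each of probability at least $T^{-o(1)}$ under $P$. Lemma 1, applied to $j$ plays of $S_k$, gives

$$Q'(\mathbf y_j=\mathbf y)\ge T^{-o(1)}e^{-M\,\mathrm{kl}(p,p_4)}\ge T^{-1+\gamma-o(1)}.$$

A random walk with positive drift stays positive forever with positive probability. So, independently and with a fixed positive probability under $Q'$, the average reward of $S_1$ exceeds $mp_1$ after every number of draws.

On both events, (a) and (b) prevent a $(j+1)$-th play of $S_k$ in the first $\lfloor T/2\rfloor$ rounds. The regret under $Q'$ is thus at least $T^{\gamma-o(1)}$ along the sequence. This contradicts consistency. ∎

## Appendix E. Proof of the upper bound in Theorem 2

**Step 1: reduction to the certification step.** Consider Algorithm 1 with any certification step that uses $O(L^2)$ rounds and bits. Let $\mathcal G$ be the event that all empirical moments of the guess step are within $\zeta/2$ of their expectations. Hoeffding's inequality gives $P(\mathcal G^c)=O(e^{-L^{1/4}/2})$. On $\mathcal G$, for large $T$, we have $\hat A=A^*$ and $\hat\Delta_A=(1+o(1))\Delta_A$ uniformly.

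We need two properties, both conditional on the guess step.

- *Soundness.* Under every law, a suboptimal $\hat A$ is accepted with probability $O(1/T)$.
- *Completeness.* Under $P$, on $\mathcal G$, rejection has probability $o(1/L)$.

After a rejection, the commit step explores for $O(L^2)$ rounds, reads $O(\log L)$ bits, and selects a suboptimal action with probability $e^{-\Omega(L^2)}$. Soundness therefore gives $R_T=O(L^2)$ under every law, and hence consistency. With completeness, everything except the certification step on $\mathcal G$ contributes $o(L)$ to both $R_T$ and $B_T$.

**Step 2: a certification step that reads only totals.** Define $\hat D_A$ like $D_A$, but minimize over the laws whose means are all within $\zeta$ of the $\hat\mu_i$. Call $\mathbf x\in[0,1/\zeta]^{\mathcal A}$ *safe* if $\sum_Ax_A\hat D_A(Q)\ge1$ for every law $Q$ under which $\hat A$ is suboptimal.

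Reject if no safe vector exists. Otherwise choose one that minimizes $\sum_Ax_A\hat\Delta_A$ to within $\zeta$. Play each $A$ for $\lceil x_AL+\sqrt L\rceil$ rounds, and read the average of each of its arms over these rounds. Accept if every average is within $\zeta$ of the corresponding $\hat\mu_i$. This takes $O(\log L)$ bits, so $B_T=O(\sqrt L)$.

Completeness follows from Hoeffding's inequality. For soundness, we use the bound of Csiszár (1984): the empirical law of $N$ independent draws from $Q_A$ lies in a closed convex set $\Gamma$ with probability at most $\exp(-N\min_{H\in\Gamma}\mathrm{KL}(H\Vert Q_A))$. If $\hat A$ is suboptimal under $Q$, the acceptance probability is thus at most $\exp(-L\sum_Ax_A\hat D_A(Q))\le1/T$.

**Step 3: its cost.** Let $\mathbf x$ be feasible in (3) and let $\gamma>0$. Put $x'_A=(1+\gamma)x_A+\gamma$ for $A\ne A^*$, and $x'_{A^*}=1/\zeta$. We claim that $\mathbf x'$ is safe throughout $\mathcal G$ for all large $T$. The claim gives $\limsup_T R_T/L\le\sum_{A\ne A^*}x'_A\Delta_A$, and the theorem follows by letting $\gamma\to0$ and optimizing over $\mathbf x$.

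Suppose the claim fails along a sequence of horizons. Pass to a subsequence along which the violating laws, and the minimizers in each $\hat D_A$, converge. Let $Q$ be the limit law, with means $q_i$.

- Since $x'_{A^*}\to\infty$, Pinsker's inequality gives $q_i=\mu_i$ on $A^*$.
- By lower semicontinuity of KL, $\sum_{A\ne A^*}x'_AD_A(Q)\le1$. Hence $\sum_{A\ne A^*}x_AD_A(Q)<1$. Moreover every $D_A(Q)$ is finite, which forces $q_i<1$ for all $i$.
- Some action $A\ne A^*$ is at least as good as $A^*$ under $Q$. By the first point, $A\not\subset A^*$.

Let $Q_0$ be the product law with means $\mu_i$ on $A^*$ and $(1+q_i)/2$ elsewhere. It has full support, and $(1-\lambda)Q+\lambda Q_0\in\mathrm{Alt}$ for all $\lambda\in(0,1]$. By convexity, this mixture violates the constraint of (3) at $\mathbf x$ when $\lambda$ is small. This is a contradiction. ∎

## Appendix F. Proofs of Lemma 2, Theorem 4 and Proposition 1

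**Proof of Lemma 2.** Put $\ell_i=\sum_{A\ni i}x_A$ and minimize

$$\sum_{A\ne\hat A}x_A\hat\Delta_A-\sum_{i\notin\hat A}w_i\log\ell_i$$

over $\mathbf x\ge0$. A minimizer exists because the $\hat\Delta_A$ are positive. The optimality conditions read $\sum_{i\in A\setminus\hat A}w_i/\ell_i\le\hat\Delta_A$, with equality when $x_A>0$.

By Carathéodory's theorem for cones, we can keep the same $\ell_i$ using at most $n$ of the actions with $x_A>0$. Multiplying the equalities by the new $x_A$ and summing gives $\sum_Ax_A\hat\Delta_A=\sum_iw_i$. Rounding each $x_A$ up adds at most $nm$ to this sum and does not decrease any $\ell_i$. ∎

**Proof of Theorem 4.** Since $1/h_i\le\ell_i\le1/\zeta$, the certification step uses $O(L^2)$ rounds and bits. We follow Step 1 of Appendix E. Condition on the guess step, and suppose that the block is played.

*Step 1: preliminary bounds.* Fix $A\ne\hat A$ and put

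$$I=A\setminus\hat A,\qquad\theta=\hat\Delta_A/4,\qquad b=\sum_{i\in I}1/\ell_i.$$

Let $v^2$ be the variance of the sum, over $i\in I$, of the averages of arm $i$ in one block. After centering, this sum has one independent term per round, and each term is at most $b$ in absolute value.

Lemma 2 and $\hat\Delta\le\hat\Delta_A$ give

$$\sum_{i\in I}\frac{\hat\sigma_i^2+\rho\hat\Sigma_{ii}+m\hat\Delta}{\ell_i}\le\frac{16\theta^2}{c_0},\qquad mb\le\frac{4\theta}{c_0},\qquad\rho\sum_{i\in I}h_i^2\le\frac{32\theta^2}{c_0}.\tag{9}$$

The third bound follows from the first two, because $\rho\sum_{i\in I}\ell_i^{-2}\le mb^2$.

We next use the axis realignment of Perrault et al. In a round that plays $A'$, we have $\sum_{i,j\in I\cap A'}\Sigma_{ij}/(\ell_i\ell_j)\le\sum_{i\in I\cap A'}\sigma_i^2/\ell_i^2$, since $2/(\ell_i\ell_j)\le\ell_i^{-2}+\ell_j^{-2}$. Summing over the block gives

$$v^2\le\sum_{i\in I}\sigma_i^2/\ell_i.\tag{10}$$

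Call arm $i$ *tame* if $\Sigma_{ii}/\ell_i\le5h_i^2$. A tame arm has $\mathbb E\tilde Y_{i,k}^2\le2\Sigma_{ii}/\ell_i+h_i^2/4\le11h_i^2$.

Let $Y_k=\sum_{i\in I}Y_{i,k}$, so that $\mathbb EY_k^2=2v^2$. Given the outcomes, $W_{A,k}-Y_k$ is a sum of independent centered terms. If all arms of $I$ are tame, then

$$\mathbb E(W_{A,k}-Y_k)^2\le\rho\sum_{i\in I}\mathbb E\tilde Y_{i,k}^2\le\frac{352\,\theta^2}{c_0}.\tag{11}$$

*Step 2: soundness.* Suppose that $\hat A$ is suboptimal, and let $A$ be optimal. There are three cases.

**Case 1: some $i\in I$ is not tame.** Then $\Sigma_{ii}>5\hat\Sigma_{ii}+5/\ell_i$. If the mean test passes, then $\zeta\le1/\ell_i$ gives

$$\bar\mu_i(1-\bar\mu_i)\le\hat\Sigma_{ii}+\zeta<\mu_i(1-\mu_i)/5.$$

So $\bar\mu_i<\mu_i/2$ or $1-\bar\mu_i<(1-\mu_i)/2$. Both $\mu_i$ and $1-\mu_i$ exceed $5/\ell_i$, and $\bar\mu_i$ averages $2K\ell_i$ outcomes. By the multiplicative Chernoff bound, this has probability at most $2e^{-K}\le2/T$.

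**Case 2: $v\le\theta$.** Except with probability $O(1/T)$, Hoeffding's inequality gives $|\bar\mu_i-\mu_i|\le\zeta$ for all $i\in\hat A$. We have $\mu(I)>\mu(\hat A\setminus A)$. If the mean test also passes, then

$$\mu(I)-\bar\mu(I)>\hat\Delta_A-3m\zeta\ge2\theta.$$

The left side is a sum of independent centered terms, each bounded by $b/(2K)\le\theta/(2K)$. Its variance is $v^2/(2K)\le\theta^2/(2K)$. By Bernstein's inequality, it exceeds $2\theta$ with probability at most $e^{-12K/5}\le1/T$.

**Case 3: all arms of $I$ are tame and $v>\theta$.** The variable $Y_k$ is a sum of independent centered terms bounded by $b\le v$. Hence

$$\mathbb EY_k^4\le3(2v^2)^2+2b^2v^2\le14v^4.$$

The Paley–Zygmund inequality gives $\mathbb P(|Y_k|\ge v)\ge1/14$. By (11) and Chebyshev's inequality,

$$\mathbb P(|W_{A,k}|\ge\theta/2)\ge\frac1{14}-\frac{1408}{c_0}>0.05.$$

These events are independent over $k$, and $\theta/2=\hat\Delta_A/8$. By Hoeffding's inequality, the fluctuation test passes with probability at most $e^{-2K(0.01)^2}\le1/T$.

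*Step 3: completeness.* Work on $\mathcal G$ with $T$ large. Then $\hat\Delta\ge\Delta/2$ and the block has bounded length, so neither early rejection occurs. The mean test fails with probability $e^{-\Omega(L\zeta^2)}=o(1/L)$.

Every arm outside $\hat A$ is tame, because $\Sigma_{ii}\le\hat\Sigma_{ii}+\zeta\le\hat\Sigma_{ii}+1/\ell_i$. Also $\sigma_i^2\le\hat\sigma_i^2+m\hat\Delta$. For every $A\neq\hat A$, (9) and (10) then give $v^2\le16\theta^2/c_0$. With (11), we get $\mathbb EW_{A,k}^2\le384\,\theta^2/c_0$, so

$$\mathbb P(|W_{A,k}|\ge\theta/2)\le1536/c_0<0.02.$$

By Hoeffding's inequality, the fluctuation test fails with probability $O(1/T)$.

*Step 4: regret and bits.* On $\mathcal G$, the plays of $\hat A$ cost nothing. By Lemma 2, the blocks cost at most $(1+o(1))\,2K(\sum_iw_i+nm)$. This is the claimed regret bound.

The mean test reads $O(\log L)$ bits. The fluctuation test reads at most $Kn/\rho$ integers on average. Each takes $2+|\tilde Y_{i,k}|/h_i$ bits, whose expectation is at most $2+\sqrt{11}$. This is the claimed bound on $B_T$. ∎

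**Proof of Proposition 1.** Only the fluctuation test reads more than $o(L)$ bits, and soundness uses it only in Case 3.

1. Omit the test. If all arms of $I$ are tame, the Cauchy–Schwarz inequality and (9) give
$$v^2\le m\sum_{i\in I}\Sigma_{ii}/\ell_i\le5\rho\sum_{i\in I}h_i^2<\theta^2.$$
So Case 3 cannot occur.

2. Use $\gamma_i$ in place of $\hat\sigma_i^2$ and omit the test. Then (9) and (10) give $v<\theta$, so Case 3 cannot occur.

3. Replace the test as follows. For each pair, read the integer $\ell_i\ell_j\sum_kY_{i,k}Y_{j,k}$, which takes $O(\log L)$ bits. These integers determine $\sum_kY_k^2$ for every $A\ne\hat A$. Reject if one of these sums exceeds the corresponding $K\theta^2/25$. In Case 3, acceptance requires $|Y_k|\ge\theta$ for at most $K/25$ indices, although each index has this property with probability at least $1/14$. Acceptance thus has probability at most $1/T$. On $\mathcal G$, we have $\mathbb EY_k^2\le32\theta^2/c_0$, $Y_k^2\le m^2$ and $\theta\ge\Delta/8$. By Hoeffding's inequality, rejection then has probability $e^{-\Omega(L)}$. ∎
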